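# Formation control under compromised measurements: The value of attack detection with nonlinear relative sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately double-integrator vehicles can keep a formation when up to $b$ absolute sensors are attacked and the secured relative sensors are nonlinear, as range and bearing sensors are. We propose a distributed architecture whose detector orders a maneuver only when two explanations of the data disagree. We assume regular sensors, unconstrained inputs, a communication range of at least $b$ hops, and a positive process noise bound no larger than the measurement noise bound $\mu$. Noise and initial errors must be small relative to a prescribed safety region. Then: 1) For both fixed and changing attack sets, the architecture attains the optimal worst-case asymptotic error among deterministic controllers that stay in this region, up to a factor that is independent of $b$ and depends on the graph only through its chromatic number; 2) A changing attack set calls for redundancy $2b$ near the desired formation, whereas a fixed set calls for redundancy $b$ there and $2b$ only during finitely many maneuvers; 3) For range and bearing sensors on a connected graph with comparable edge lengths and at least $2b+1$ vehicles, an unknown fixed attack set costs only a constant factor more than a known one. For some formations, the optimal error is $\Theta(\mu)$ for a fixed set and $\Theta(\sqrt\mu)$ for a changing one.

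## 1 Introduction

### Motivations and related work

Vehicle formations rely on absolute position sensors, such as GPS receivers, which an attacker can spoof. The basic design rule against such attacks contains a factor of two. To withstand $b$ attacked sensors, a linear system has to remain observable after any $2b$ sensors are removed [2–4]. The same redundancy is assumed in secure observers for nonlinear systems [5]. If the attacked sensors were known, redundancy $b$ would be enough.

He, Hashemi and Johansson [1] obtain the redundancy for a platoon from secured relative sensors. They combine an observer, a detector and a controller, assume that the attacked set never changes, and bound the asymptotic error. Their bounds improve as sensors are identified. An attacker can try to avoid identification, however, so it remains to ask whether detection improves the *worst-case* error. With linear relative sensors it gains at most a constant factor (Remark 3). We show that the answer changes for more general sensors and formations in higher dimensions, two directions left open in [1].

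For range and bearing sensors, the closest result is due to Khan and Hwang [6]. In a static, linearized model, they recover $b$ localization errors when the rigidity matrix has no null vector supported on $2b$ vehicles. For an infinitesimally rigid planar formation of $N$ vehicles, this means $N\ge 2b+2$. Ranges are also used against spoofing in [7] and, together with trusted anchors, in [8].

A controller can move a plant in order to learn about it [9]. Motion is used in this way for formation control with ranges [10, 11] and bearings [12], and for exposing faults and attacks [13–16]. In linear time-invariant systems, known inputs do not make more attacks identifiable [3]. To our knowledge, these works neither determine the best achievable formation error under attack nor separate fixed from changing attack sets in terms of that error.

### Contributions

We describe the sensing network by a gain $\Gamma_k(r)$. It measures how far $k$ vehicles without absolute sensors can drift unnoticed, per unit of noise, when the vehicles move with amplitude $r$. Let $R$ be the largest safe amplitude and let $\Phi_k=\inf_{0<r\le R}\{r+\mu\Gamma_k(r)\}$. The main contributions are the following.

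i) We design an observer, a detector and a controller with asymptotic error $O(\Phi_b+\mu\Gamma_{2b}(R))$ against a fixed attack set (Theorems 1 and 2). Without the detector, the design gives $O(\Phi_{2b})$ against a changing set and $O(\Phi_b)$ against a known set. These bounds require Assumptions 1–2 and a communication range of at least $b$ hops. The bound in question and the initial error must also be small relative to $R$. A shorter communication range adds an explicit term.

ii) We prove matching lower bounds for all deterministic safe controllers, including centralized ones (Theorem 3). The constants are independent of $N$ and $b$ on graphs of bounded chromatic number. We also show that a controller with a uniform settling time pays $\Phi_{2b}$ even against a fixed set.

iii) We evaluate these quantities for range and bearing sensors on connected graphs with $N\ge2b+1$ and comparable edge lengths (Theorem 4). An unknown fixed attack set is then no more harmful than a known one, up to a constant. As $\mu\to0$, the optimal error is linear in $\mu$ exactly when the rigidity matrix has no null vector supported on $b$ vehicles. For a changing attack set, the number is $2b$.

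The division into observer, detector and controller follows [1]. The gain $\Gamma_k$ is a modulus of continuity of the kind used in optimal recovery [17]. Asking for extra information only when the surviving hypotheses disagree is the enumeration strategy of [18]. The difficulty here is that the extra information must be produced by motion, arrives late, and is itself exposed to the attacker.

### Outline

Section 2 formulates the problem and Section 3 describes the architecture. Sections 4, 5 and 6 design the observer, the detector and the controller, and Section 6 also establishes optimality. Section 7 treats range and bearing formations, and Section 8 concludes. Most proofs are in the Appendix.

**Notations:** $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, and $\nabla h$ is the Jacobian of $h$. The closed ball of radius $r$ about the origin of $\mathbb R^m$ is $B_r$. A collection $\psi=(\psi_1,\dots,\psi_N)$ of vectors is *$k$-sparse* if at most $k$ of them are nonzero, and $\|\psi\|_\infty=\max_i\|\psi_i\|$. Unless stated otherwise, positive constants $c,C$ depend only on the parameters $m,T,\Lambda,\kappa,\chi$ introduced below, and on $K$ in Section 7. We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ if also $Y\lesssim X$.

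## 2 Problem Formulation

### 2.1 Motivating example

Three vehicles form a planar triangle with sides of order $D$. Each has a GPS receiver, and each pair measures its distance with error at most $\mu$. An attacker makes vehicle 2 report its position rotated slightly about vehicle 1. The readings of vehicles 1 and 3 fit the distances. So do those of vehicles 1 and 2, with the whole triangle rotated. While the vehicles hold still, they cannot tell whether sensor 2 or sensor 3 is lying.

Moves of length $r$ in known directions reveal the orientation of the triangle, with a position accuracy of order $D\mu/r$. Moving all the time therefore gives an error of order $r+D\mu/r$, which is at best $\sqrt{D\mu}$.

Alternatively, the vehicles can hold nearly still and make a large move only when the explanations disagree. If the attacked sensor is always the same, a refuted explanation can be discarded for good. The large moves then stop, which suggests an asymptotic error of order $\mu$.

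### 2.2 System model

Vehicle $i\in\mathcal V=\{1,\dots,N\}$ has state $x_i=(s_i,v_i)$, with position and velocity in $\mathbb R^m$, and obeys
$$
x_i(t+1)=\begin{pmatrix}I&TI\\0&I\end{pmatrix}x_i(t)+\begin{pmatrix}0\\Tu_i(t)\end{pmatrix}+d_i(t). \tag{1}
$$
Here $T>0$ is the time step, $u_i$ is an unconstrained input, and $d_i$ is process noise. The desired state $x_i^*(t)$ has position $s_i^*(t)=p_i+tTv_0$ and velocity $v_0$. The position error is $e_i=s_i-s_i^*$.

Each vehicle has an absolute sensor
$$
y_{i,i}(t)=x_i(t)+a_i(t)+n_{i,i}(t), \tag{2}
$$
where $a_i$ is the attack signal and $n_{i,i}$ is noise.

The secured sensors form an undirected graph $\mathcal G=(\mathcal V,\mathcal E)$, properly colored with $\chi\ge2$ colors. Each edge is listed once as a pair $(i,j)$, and one of its endpoints measures
$$
y_{i,j}(t)=h_{ij}\big(e_j(t)-e_i(t)\big)+n_{i,j}(t). \tag{3}
$$
The map $h_{ij}$ may be vector-valued and includes the desired offset. A range sensor, for example, has $h_{ij}(z)=\|p_j-p_i+z\|$. The vehicles know the model and share a clock and a coordinate frame.

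Fix a safety radius $R>0$. For $0\le r\le R$, the seminorm
$$
|\eta|_{ij,r}=\max_{z\in B_r}\|\nabla h_{ij}(z)\eta\| \tag{4}
$$
measures how visible an offset $\eta$ becomes under relative motion of amplitude $r$.

**Assumption 1.** Each $h_{ij}$ is continuously differentiable near $B_R$. There are $\Lambda,\kappa\ge1$ such that $\|\nabla h_{ij}\|\le\Lambda$ on $B_R$ and, for all $0<r\le R$, $z,z'\in B_r$ and $\eta\in\mathbb R^m$,
$$
\|(\nabla h_{ij}(z)-\nabla h_{ij}(z'))\eta\|\le\kappa\,\frac{\|z-z'\|}{r}\,|\eta|_{ij,r}. \tag{5}
$$

**Remark 1.** Every sensor that is real-analytic near $B_R$ satisfies Assumption 1 for some $\Lambda$ and $\kappa$ (Appendix G). No observability is assumed.

**Assumption 2.** For known $q\ge0$ and $0<\epsilon\le\mu$, we have $\|x_i(0)-x_i^*(0)\|\le q$, $\|d_i(t)\|\le\epsilon$, and $\|n_{i,i}(t)\|,\|n_{i,j}(t)\|\le\mu$.

### 2.3 Attack model

The attack signals are arbitrary apart from their support. Given a known integer $b\ge1$, we compare three attackers.

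- *Fixed:* $a_i\equiv0$ outside an unknown set $\mathcal S^a$ with $|\mathcal S^a|\le b$. This is the model of [1].
- *Known:* the same, but the controller is told $\mathcal S^a$.
- *Mobile:* at each time, at most $b$ of the $a_i(t)$ are nonzero.

A *scenario* is a choice of initial states, noise and attack allowed by Assumption 2 and by the attacker under consideration.

### 2.4 Problem

A controller is a deterministic map from past and present measurements to inputs. It is *safe* if $\|e_j(t)-e_i(t)\|\le R$ for all edges, times and scenarios. Its cost is
$$
J=\sup_{\text{scenarios}}\ \limsup_{t\to\infty}\ \max_i\|x_i(t)-x_i^*(t)\|. \tag{6}
$$
Let $J_{\rm fix}$, $J_{\rm known}$ and $J_{\rm mob}$ be the infima of (6) over safe controllers for the three attackers, with $\inf\emptyset=\infty$. Define $J_{\rm unif}$ like $J_{\rm fix}$, but with $\sup$ and $\limsup$ interchanged. This last cost asks for a settling time that is the same in all scenarios.

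**Problem:** Determine these four costs up to constant factors, and attain them with distributed controllers.

The answer uses two quantities. For $k\ge1$, let
$$
\Gamma_k(r)=\sup\big\{\|\psi\|_\infty:\ \psi\text{ is $k$-sparse},\ |\psi_j-\psi_i|_{ij,r}\le1\ \ \forall(i,j)\in\mathcal E\big\}, \tag{7}
$$
$$
\Phi_k=\inf_{0<r\le R}\{r+\mu\Gamma_k(r)\}. \tag{8}
$$
The gain $\Gamma_k(r)$ may be infinite. It is nonincreasing in $r$ and nondecreasing in $k$. Moving a single vehicle shows that $\Gamma_k(r)\ge1/\Lambda$.

## 3 Probing-Based Distributed Control Architecture

This section specifies how the vehicles communicate and move, and then converts the nonlinear measurements into convex constraints.

### 3.1 Communication structure of vehicle network

In one step, a vehicle can securely exchange messages with all vehicles within $L\ge1$ hops in $\mathcal G$. Put $\tau=\lceil b/L\rceil$. The condition $b\le L$ of [1] is the case $\tau=1$. Let $\mathcal N_i$ be the set of vehicles within $2b$ hops of $i$, including $i$.

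### 3.2 Control architecture

**Probing pattern.** Put $\gamma=1/(10\kappa)$. Fix a finite set $Z=-Z\subset B_{1-\gamma}$ such that every point of $B_1$ is within $2\gamma$ of $Z$. Write the colors in binary with $\lceil\log_2\chi\rceil$ digits.

List all pairs consisting of a digit position and a point $z\in Z$. Run through the list twice in the same order, one pair per step. At each pair, a vehicle's displacement is $z$ if its color has a 1 in that position, and $0$ otherwise. This takes $M=2|Z|\lceil\log_2\chi\rceil$ steps. To *probe with amplitude $r$* is to make $r$ times these displacements.

Since adjacent colors differ in some digit, the pattern has two properties.

- (P1) If both ends of an edge probe with amplitude $r$, their relative displacement takes each value $rz$, $z\in Z$, at two times $M/2$ apart.
- (P2) If each end either probes with amplitude $r$ or rests, their relative displacement lies in $B_{(1-\gamma)r}$.

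**Schedule.** Let $H=M+6\tau+4$ and $P=3H$. Epoch $\ell\ge0$ consists of the times $\ell P,\dots,(\ell+1)P-1$. It contains three windows of $M$ steps, starting at $t_\ell=\ell P+2$, $t_\ell+H$ and $t_\ell+2H$.

In the first, or *routine*, window, all vehicles probe with amplitude $r_\ell$. Here $r_0=r_1=R$, and $r_\ell=r_*$ for $\ell\ge2$, where $r_*\in(0,R]$ is a design parameter. In the two *verification* windows, a vehicle probes with amplitude $R$ if it has been asked to, and rests otherwise.

Let $w_i(t)$ be the resulting planned displacement, which is zero outside the windows. After each window, messages can travel $6b$ hops with two steps to spare before the next window or epoch begins.

**Residual motion.** By linearity, $e_i=f_i+c_i$, where $f_i$ is the response to the initial error and the process noise, and
$$
c_i(t+2)-2c_i(t+1)+c_i(t)=T^2u_i(t),\qquad c_i(0)=c_i(1)=0. \tag{9}
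$$
Thus vehicle $i$ can assign $c_i(t)$ freely two steps in advance. It chooses $c_i=w_i-\pi_i$, where $\pi_i$ is a prediction of $f_i$ that is affine in $t$ on each epoch. Then
$$
e_i=w_i+\xi_i,\qquad \xi_i=f_i-\pi_i. \tag{10}
$$
The observer estimates the residual $\xi_i$. We call epoch $\ell$ *regular* if $\|\xi_i(t)\|\le\gamma r_\ell/2$ for all $i$ and all $t$ in it. The controller will make every epoch regular.

By (1), the second differences of $f_i$ have norm at most $(T+2)\epsilon$. Hence, if an affine function $\bar f$ agrees with $f_i$ at two times $t'\ne t''$, then
$$
\|f_i(t)-\bar f(t)\|\le\tfrac12(T+2)\epsilon\,|t-t'|\,|t-t''|. \tag{11}
$$
To see this, take a unit vector $g$ and compare the convex sequences $\tfrac12(T+2)\epsilon t^2\pm g^{\sf T}f_i(t)$ with their chords. Within an epoch, (11) also holds for $\xi_i$. When the three times lie in an interval of length $3P$, its right side is at most
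$$
\delta=5P^2(T+2)\epsilon\lesssim\epsilon\tau^2 .
$$

### 3.3 Measurement reconstruction via probing

Put $\mu_1=(1+\Lambda(T+2)M^2)\mu$ and $\nu=13\mu_1$, so that $\mu\le\nu\lesssim\mu$.

Consider a window starting at $t'$ in which both ends of $(i,j)$ probe with amplitude $r$. Choose any affine function $\hat\zeta(t)$ such that, throughout the window,
$$
\|\hat\zeta(t)\|\le\gamma r,\qquad \big\|y_{i,j}(t)-h_{ij}\big(w_j(t)-w_i(t)+\hat\zeta(t)\big)\big\|\le\mu_1. \tag{12}
$$
The reconstructed measurement is $\hat y_{ij}=\hat\zeta(t')$.

**Lemma 1.** Under Assumptions 1–2, in a regular epoch, (12) has a solution, and every solution satisfies
$$
\big|\hat y_{ij}-(\xi_j(t')-\xi_i(t'))\big|_{ij,r}\le\nu .
$$

*Proof.* See Appendix A. ∎

Let $\hat y_j$ be the position part of $y_{j,j}(t')$ minus $s_j^*(t')+w_j(t')$. If sensor $j$ is not attacked at $t'$, then $\|\hat y_j-\xi_j(t')\|\le\mu$.

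## 4 Observer Design

The observer estimates the residual under the hypothesis that a given set contains all attacked sensors.

### 4.1 Observer algorithm

**Algorithm 1 (Observer of vehicle $i$).** The inputs are a window in which all of $\mathcal N_i$ probes with amplitude $r$, a set $S\subseteq\mathcal N_i$, and a tolerance $\sigma\ge\nu$. Unless stated otherwise, $\sigma=\nu$.

1. Collect the measurements of $\mathcal N_i$ and reconstruct them.
2. Find vectors $\hat\xi_j$, $j\in\mathcal N_i$, satisfying the convex constraints
$$
\begin{aligned}
|\hat\xi_{j'}-\hat\xi_j-\hat y_{jj'}|_{jj',r}&\le\nu &&\text{for all edges $(j,j')$ within }\mathcal N_i,\\
\|\hat\xi_j-\hat y_j\|&\le\sigma &&\text{for all } j\in\mathcal N_i\setminus S .
\end{aligned} \tag{13}
$$
3. Return $\hat\xi_i$, or report that (13) is infeasible.

### 4.2 Observer property

**Proposition 1.** Let Assumptions 1–2 hold, and let the window start at $t'$ in a regular epoch. Let $S'$ be the set of sensors in $\mathcal N_i$ attacked at $t'$.

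i) If $\|\hat y_j-\xi_j(t')\|\le\sigma$ for all $j\in\mathcal N_i\setminus S$, then (13) is feasible. In particular, it is feasible if $S\supseteq S'$.

ii) If $|S\cup S'|\le k$ with $1\le k\le2b$, every solution satisfies $\|\hat\xi_i-\xi_i(t')\|\le4\Lambda\sigma\Gamma_k(r)$.

*Proof.* See Appendix B. ∎

The correct hypothesis thus has gain $\Gamma_b(r)$. A wrong but feasible hypothesis of size at most $b$ is only guaranteed gain $\Gamma_{2b}(r)$.

## 5 Detector Design

This section treats the fixed attacker. The detector refutes a wrong hypothesis whenever that hypothesis would cause a large estimation error.

### 5.1 Detector algorithm

Define the following thresholds, which we assume to be finite:
$$
\alpha=4\Lambda\nu\Gamma_b(r_*),\qquad \beta=4\Lambda\nu\Gamma_{2b}(R),\qquad \theta=\alpha+3\beta+\delta. \tag{14}
$$

**Algorithm 2 (Detector of vehicle $i$).** Initially, the list $\mathcal H_i$ contains all subsets of $\mathcal N_i$ with at most $b$ elements. In epoch $\ell$:

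1. Run Algorithm 1 on the routine window for each $S\in\mathcal H_i$. Delete $S$ if it is infeasible. Otherwise call the output $\xi^S$.
2. If all $\xi^S$ are within $2\theta$ of each other, return any of them.
3. Otherwise raise an *alarm* and ask $\mathcal N_i$ to probe in both verification windows. In each window, run Algorithm 1 with any feasible $S\in\mathcal H_i$. Call the two outputs $\xi'$ and $\xi''$, in order of time.
4. Put $\tilde\xi=2\xi'-\xi''$. Delete every $S$ with $\|\xi^S-\tilde\xi\|>\theta$, and return $\tilde\xi$.

Step 4 extrapolates backward to the time of the disagreement. The attacker therefore cannot prevent a deletion by stopping the attack when the maneuver starts.

### 5.2 Detector properties

**Theorem 1.** Let Assumptions 1–2 hold, let the attacker be fixed, and let epochs $0,\dots,\ell$ be regular. Then, through epoch $\ell$:

i) The true set $\mathcal S^a\cap\mathcal N_i$ is never deleted.

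ii) The output in epoch $\ell$ is within $3\alpha+6\beta+2\delta$ of $\xi_i(t_\ell)$.

iii) Every alarm of vehicle $i$ deletes at least one member of $\mathcal H_i$.

*Proof.* Write $S_0=\mathcal S^a\cap\mathcal N_i$, and suppose inductively that $S_0\in\mathcal H_i$ when the epoch begins. By Proposition 1 and $r_\ell\ge r_*$, the set $S_0$ survives step 1 and $\|\xi^{S_0}-\xi_i(t_\ell)\|\le\alpha$. Without an alarm, the output error is at most $\alpha+2\theta=3\alpha+6\beta+2\delta$.

With an alarm, $S_0$ is feasible in both verification windows, so step 3 can be carried out. Proposition 1 with $k=2b$ bounds the errors of $\xi'$ and $\xi''$ by $\beta$. By (11),
$$
\|\xi_i(t_\ell)-2\xi_i(t_\ell+H)+\xi_i(t_\ell+2H)\|\le\delta .
$$
Hence $\|\tilde\xi-\xi_i(t_\ell)\|\le3\beta+\delta$, which proves ii). It follows that $\|\xi^{S_0}-\tilde\xi\|\le\theta$, which proves i). Finally, two estimates more than $2\theta$ apart cannot both be within $\theta$ of $\tilde\xi$, which proves iii). ∎

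**Remark 2.** Sensors in every member of $\mathcal H_i$ are surely attacked, and sensors of $\mathcal N_i$ in no member are surely attack-free. These are analogues of the fault-free sets of [1]. The bound in ii) holds even if both sets stay empty.

## 6 Controller Design

We now close the loop and compare the result with every other safe controller.

### 6.1 Controller algorithm

**Algorithm 3 (Controller of vehicle $i$).**

1. In epoch $\ell$, obtain an estimate $\hat\xi_i^\ell$ of $\xi_i(t_\ell)$ as follows.
   - Fixed attacker: use Algorithm 2.
   - Known attacker: use Algorithm 1 on the routine window with $S=\mathcal S^a\cap\mathcal N_i$.
   - Mobile attacker: use Algorithm 1 on the routine window with any feasible $S$ of size at most $b$.
2. Put $\hat f_i^\ell=\hat\xi_i^\ell+\pi_i(t_\ell)$.
3. Let $\pi_i=0$ in epochs 0 and 1. In epoch $\ell\ge2$, let $\pi_i$ be the affine function through $(t_{\ell-2},\hat f_i^{\ell-2})$ and $(t_{\ell-1},\hat f_i^{\ell-1})$.
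4. Apply the input given by (9) with $c_i=w_i-\pi_i$.

The schedule of Section 3.2 makes this controller causal and compatible with the communication range.

### 6.2 Closed-loop property

To each problem we attach a quantity $W$.

| Problem | Cost | $W$ |
|---|---|---|
| Known attacker | $J_{\rm known}$ | $\Phi_b$ |
| Fixed attacker | $J_{\rm fix}$ | $\Phi_b+\mu\Gamma_{2b}(R)$ |
| Mobile attacker | $J_{\rm mob}$ | $\Phi_{2b}$ |
| Fixed attacker, uniform settling | $J_{\rm unif}$ | $\Phi_{2b}$ |

For the last row, we use the controller for the mobile attacker.

**Theorem 2.** Let Assumptions 1–2 hold. There are $c,C>0$, depending only on $m,T,\Lambda,\kappa,\chi$, with the following property. In each row, if $W+\epsilon\tau^2+q\tau\le cR$, then Algorithm 3 with a suitable $r_*$ is safe and
$$
\max_i\|x_i(t)-x_i^*(t)\|\le C(W+\epsilon\tau^2).
$$
In the second row, this holds for all but finitely many $t$ in each scenario. In the other rows, it holds for all $t\ge2P$.

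*Proof.* See Appendix C. ∎

### 6.3 Optimality

**Theorem 3.** Under Assumptions 1–2, even if centralized controllers are allowed,
$$
J_{\rm known}\ge\tfrac13\Phi_b,\qquad
J_{\rm fix}\ge\tfrac14\big(\Phi_b+\mu\Gamma_{2b}(R)\big),\qquad
\min\{J_{\rm mob},J_{\rm unif}\}\ge\tfrac13\Phi_{2b}.
$$

*Proof.* See Appendix D. ∎

**Corollary 1.** Let Assumptions 1–2 hold and let $L\ge b$. In each row of the table, if $W+q\le cR$, the optimal cost is $\asymp W$, and Algorithm 3 attains this order.

*Proof.* Combine Theorems 2 and 3, using $\tau=1$ and $\epsilon\le\mu\le\Lambda W$. ∎

Little is lost by the restriction on $W$. If $W$ is at least of order $R$, Theorem 3 shows that every safe controller has an error at least of order $R$.

The last row explains why the detector must be able to order maneuvers at any time. A controller whose cost is far below $\Phi_{2b}$ must, in some scenarios, make excursions of order at least $\Phi_{2b}$ arbitrarily late. An initial identification phase cannot replace them.

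## 7 Application to Range and Bearing Formations

In this section, Assumption 2 holds, $m\ge2$, $L\ge b$, and $\mathcal G$ is connected. The desired edge lengths $D_{ij}=\|p_j-p_i\|$ lie in $[D,KD]$, and $R=D/2$. Each edge carries a range sensor or a bearing sensor scaled to units of length:
$$
h_{ij}(z)=\|p_j-p_i+z\|\qquad\text{or}\qquad h_{ij}(z)=D_{ij}\frac{p_j-p_i+z}{\|p_j-p_i+z\|}.
$$
Call the formation *$k$-rigid* if no nonzero $k$-sparse $\psi$ satisfies $\nabla h_{ij}(0)(\psi_j-\psi_i)=0$ on all edges. The recovery condition of [6] is $2b$-rigidity.

**Theorem 4.** In this setting, Assumption 1 holds with $\Lambda=2$ and with $\kappa$ depending only on $K$. If $N\le2b$, then $J_{\rm fix}=J_{\rm mob}=\infty$. If $N\ge2b+1$ and $b\mu+q\le cD$, then:

i) $J_{\rm fix}\asymp J_{\rm known}\asymp\Phi_b$ and $J_{\rm mob}\asymp J_{\rm unif}\asymp\Phi_{2b}\lesssim\sqrt{bD\mu}$.

ii) As $\mu\to0$, we have $J_{\rm fix}=\Theta(\mu)$ if the formation is $b$-rigid, and $J_{\rm fix}=\Theta(\sqrt\mu)$ otherwise. The same holds for $J_{\rm mob}$ and $J_{\rm unif}$ with $2b$ in place of $b$. In this item, the constants may depend on the formation and on $b$.

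*Proof.* See Appendix E. ∎

The following examples assume $N\ge2b+1$ and $b\mu+q\le cD$. The calculations for the last two are also in Appendix E.

**Example 1 (Triangle).** A nondegenerate planar triangle with range sensors is 1-rigid. It is not 2-rigid, because it can rotate about one vehicle. For $b=1$, therefore, $J_{\rm fix}=\Theta(\mu)$ and $J_{\rm mob}=\Theta(\sqrt\mu)$, as Section 2.1 suggested.

**Example 2 (Platoon).** If $\mathcal G$ is a path of any shape, all four costs are $\asymp\sqrt{bD\mu}$, independently of $N$.

**Example 3 (Grid).** Consider a planar $Q\times Q$ square grid of spacing $D$, with range sensors along the grid lines. If $b<Q$, then
$$
J_{\rm fix}\asymp\min\big\{b\mu,\ (bD\mu^2)^{1/3}\big\}.
$$
If also $2b\ge Q$, then $J_{\rm mob}\gtrsim\sqrt{D\mu}$. The two attackers thus differ even when a vanishing fraction of the sensors is attacked.

The list in Algorithm 2 can be exponentially long in $b$, and so can our bound on its number of alarms. For range and bearing sensors, the enumeration can be avoided at the price of a factor $b$ in the error.

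**Proposition 2.** In the setting of this section, let $N\ge2b+1$ and $b\Phi_b+q\le cD$. Against the fixed attacker, there is a safe distributed controller with cost $\lesssim b\Phi_b$ in which each vehicle runs Algorithm 1 once per epoch and raises at most $b$ alarms. Each alarm identifies an attacked sensor that the vehicle had not identified before.

*Proof.* See Appendix F. ∎

## 8 Conclusion and Future Work

Under the conditions of Corollary 1, we determined the optimal formation error under sensor attacks up to constant factors. With nonlinear relative sensors, a detector that can order maneuvers reduces the redundancy needed near the desired formation from $2b$ to $b$, provided that the attacked set is fixed. For range and bearing formations, this can change the optimal error from order $\sqrt\mu$ to order $\mu$.

The constants are large, and the probing pattern uses fast moves, so input constraints are a natural next step. It is also open whether the optimal order can be reached with a number of maneuvers polynomial in $b$. Another question is the sharp error when the process noise bound exceeds the measurement noise bound.

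## Appendix

### A Proof of Lemma 1

Drop the edge subscripts, and write $z=w_j-w_i$ and $\zeta=\xi_j-\xi_i$. By (P2) and regularity, $\|z(t)\|\le(1-\gamma)r$ and $\|\zeta(t)\|\le\gamma r$.

Let $\zeta^\circ$ be the affine function that agrees with $\zeta$ at both ends of the window. On the window, $\|\zeta^\circ\|\le\gamma r$ by convexity, and (11) gives
$$
\Lambda\|\zeta-\zeta^\circ\|\le\Lambda(T+2)M^2\epsilon\le\mu_1-\mu .
$$
Hence $\zeta^\circ$ solves (12).

For any solution $\hat\zeta$, put $\eta=\hat\zeta-\zeta^\circ$, and let $X$ be the maximum of $|\eta(t)|_r$ over the window. Since both functions solve (12),
$$
\Big\|\int_0^1\nabla h\big(z+\zeta^\circ+\lambda\eta\big)\eta\,d\lambda\Big\|=\|h(z+\hat\zeta)-h(z+\zeta^\circ)\|\le2\mu_1 .
$$
The integration segment lies in $B_r$ and within $\gamma r$ of $z(t)$. By (5),
$$
\|\nabla h(z(t))\eta(t)\|\le2\mu_1+\kappa\gamma X .
$$

Fix $z_0\in Z$. By (P1), the affine function $t\mapsto\nabla h(rz_0)\eta(t)$ obeys this bound at two times $t''$ and $t''+M/2$. Every time in the window has the form $t''+\lambda M/2$ with $-1\le\lambda\le2$, and then $|1-\lambda|+|\lambda|\le3$. The function is therefore bounded by $6\mu_1+3\kappa\gamma X$ on the whole window.

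Every point of $B_r$ is within $2\gamma r$ of some $rz_0$. A second use of (5) gives
$$
X\le6\mu_1+5\kappa\gamma X=6\mu_1+X/2 .
$$
Thus $X\le12\mu_1$, and $|\hat\zeta(t')-\zeta(t')|_r\le X+\mu_1\le\nu$. ∎

### B Proof of Proposition 1

By Lemma 1, the true residuals satisfy the edge constraints in (13). This proves i).

For ii), put $\eta_j=\hat\xi_j-\xi_j(t')$. Then $|\eta_{j'}-\eta_j|_{jj',r}\le2\nu$ on the edges within $\mathcal N_i$, and $\|\eta_j\|\le\sigma+\mu\le2\sigma$ outside $S\cup S'$. If $\|\eta_i\|\le2\sigma$, the claim follows from $\Lambda\Gamma_k(r)\ge1$.

Otherwise, let $U$ be the connected component of $i$ in the subgraph induced by $\{j\in\mathcal N_i:\|\eta_j\|>2\sigma\}$. Since $|U|\le k\le2b$, all neighbors of $U$ in $\mathcal G$ belong to $\mathcal N_i$. Those outside $U$ satisfy $\|\eta_j\|\le2\sigma$.

Let $\psi$ equal $\eta$ on $U$ and zero elsewhere. It is $k$-sparse, and every edge of $\mathcal G$ satisfies
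$$
|\psi_{j'}-\psi_j|_{jj',r}\le2\nu+2\Lambda\sigma\le4\Lambda\sigma .
$$
By (7), $\|\eta_i\|\le4\Lambda\sigma\Gamma_k(r)$. ∎

### C Proof of Theorem 2

*Step 1: Estimation error.* Whenever epochs $0,\dots,\ell$ are regular, we have $\|\hat\xi_i^\ell-\xi_i(t_\ell)\|\le E$ for all $i$, where
$$
E=\begin{cases}4\Lambda\nu\Gamma_b(r_*)&\text{for the known attacker,}\\ 3\alpha+6\beta+2\delta&\text{for the fixed attacker,}\\ 4\Lambda\nu\Gamma_{2b}(r_*)&\text{for the mobile attacker.}\end{cases}
$$
This follows from Proposition 1, Theorem 1 and $r_\ell\ge r_*$. In the mobile case, it matters that Algorithm 1 uses absolute readings from a single time.

*Step 2: Regularity and safety.* Suppose that
$$
E+\delta\le\gamma r_*/10,\qquad r_*\le R,\qquad (1+2PT)q\le\gamma R/4. \tag{15}
$$
In epochs 0 and 1 we have $\xi_i=f_i$. Inequality (11) with $t'=0$ and $t''=1$ gives
$$
\|\xi_i(t)\|\le q+2P(Tq+\epsilon)+\delta\le(1+2PT)q+2\delta\le\gamma R/2 .
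$$
So these two epochs are regular.

Let $\ell\ge2$, and suppose that all earlier epochs are regular. Then $\hat f_i^{\ell-2}$ and $\hat f_i^{\ell-1}$ are within $E$ of $f_i(t_{\ell-2})$ and $f_i(t_{\ell-1})$. Each time in epoch $\ell$ equals $t_{\ell-1}+\lambda P$ with $0\le\lambda\le2$, and at that time
$$
\pi_i=(1+\lambda)\hat f_i^{\ell-1}-\lambda\hat f_i^{\ell-2}.
$$
By (11), $\|\xi_i(t)\|\le5E+\delta\le\gamma r_*/2$. Hence all epochs are regular.

By (10) and (P2), every edge satisfies $\|e_j-e_i\|\le(1-\gamma)R+\gamma R=R$. The controller is therefore safe.

*Step 3: Choice of $r_*$.* Let $k=b$ in the first two rows of the table and $k=2b$ in the others. Choose $r'\in(0,R]$ with $r'+\mu\Gamma_k(r')\le2\Phi_k\le2W$. Every $r_*\in[2W,R]$ is at least $r'$, so it satisfies $\mu\Gamma_k(r_*)\le2\Phi_k$.

Since $\nu\lesssim\mu$ and $\delta\lesssim\epsilon\tau^2$, it follows that $E+\delta\le C_1(W+\epsilon\tau^2)$, with $C_1\ge1$ independent of $r_*$. Take
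$$
r_*=10C_1(W+\epsilon\tau^2)/\gamma .
$$
Then $r_*\ge2W$. Since $P\lesssim\tau$, all conditions in (15) hold when $c$ is small enough.

*Step 4: Tracking error.* In any epoch $\ell\ge2$ without alarms, (10) gives $\|e_i(t)\|\le r_*$. If this holds at $t$ and $t+1$, then (1) gives $\|v_i(t)-v_0\|\le(2r_*+\epsilon)/T$. Alarms occur only in the second row, and by Theorem 1 there are finitely many. ∎

### D Proof of Theorem 3

Fix a safe controller, and take $x_i(0)=x_i^*(0)$ throughout.

**Splitting a scenario.** Suppose that noise and attacks have been chosen before a time $t_0$. Let $0<r\le R$, and let $\psi$ satisfy $|\psi_j-\psi_i|_{ij,r}\le1$ on all edges. Let $S^+$ and $S^-$ be sets whose union contains the support of $\psi$. We construct two continuations, labeled $+$ and $-$, that attack only $S^+$ and $S^-$, respectively.

Choose a positive integer $n\ge\mu\|\psi\|_\infty/\epsilon$. In continuation $\pm$, let $d_i=(\pm\mu\psi_i/n,0)$ for $n$ steps, and let $d_i=0$ afterward. If the measurements before time $t$ agree in the two continuations, so do the inputs. The velocities at $t$ then agree, and
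$$
e^\pm(t)=\bar e(t)\pm\lambda(t)\psi,\qquad \lambda(t)=\mu\min\{1,(t-t_0)/n\}, \tag{16}
$$
where $\bar e$ is the average of $e^+$ and $e^-$.

Say that an *exit* occurs at $t$ if $\|e_j^\pm(t)-e_i^\pm(t)\|>r$ for some edge and sign. Until the first exit, give both continuations the following measurements.

- Each relative sensor reads $h_{ij}(\bar e_j-\bar e_i)$. The segment between the two true relative errors lies in $B_r$. The required noise is therefore at most $\lambda(t)|\psi_j-\psi_i|_{ij,r}\le\mu$.
- Absolute sensor $i$ reads $x_i^-$ if $i\in S^+$, and $x_i^+$ otherwise. In continuation $+$, all sensors outside $S^+$ are exact. In continuation $-$, a sensor outside $S^-$ either lies in $S^+$ or has $\psi_i=0$, so it is exact too.

From the first exit on, set all noise and attacks to zero. By (16), this construction gives the alternative
$$
\text{an exit occurs,}\qquad\text{or}\qquad \max_\pm\|e^\pm(t)\|_\infty\ge\mu\|\psi\|_\infty\ \text{ for all }t\ge t_0+n. \tag{17}
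$$
If $r=R$ and both continuations are admissible scenarios, safety rules out an exit.

**Known attacker.** Let $J'$ be any number larger than the controller's cost, and put $r=\min\{R,2J'\}$. Suppose that a $b$-sparse $\psi$ in (7) has $\mu\|\psi\|_\infty\ge J'$. Take $\mathcal S^a=S^+=S^-$ to be its support.

An exit is possible only if $r=2J'$, and then some vehicle has error greater than $J'$. In either case of (17), one continuation therefore has error at least $J'$ at some time $t_1\ge t_0$. Keep that continuation through $t_1$, and split again at $t_1+1$.

Repeating this forever gives one scenario, with attack set $\mathcal S^a$, whose error is at least $J'$ infinitely often. This contradicts the choice of $J'$. Hence $\mu\Gamma_b(r)\le J'$, and so $\Phi_b\le r+J'\le3J'$.

**Mobile attacker.** Use the same argument with a $2b$-sparse $\psi$, whose support is divided into sets $S^+$ and $S^-$ of size at most $b$. The retained sign may change from one split to the next, which the mobile attacker permits. Thus $\Phi_{2b}\le3J'$.

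**Uniform settling.** Let $J'$ exceed the controller's uniform cost, and put $r=\min\{R,2J'\}$. There is a time $t_0$ from which the error is below $J'$ in every scenario. Split once at $t_0$, from a history without attacks, using a $2b$-sparse $\psi$ and sets $S^\pm$ of size at most $b$.

Both continuations have a fixed attack set, so no exit occurs. By (17), $\mu\Gamma_{2b}(r)\le J'$, and again $\Phi_{2b}\le3J'$.

**Fixed attacker.** Split once at time 0 with $r=R$, a $2b$-sparse $\psi$, and sets $S^\pm$ of size at most $b$. No exit occurs, so (17) gives $J_{\rm fix}\ge\mu\Gamma_{2b}(R)$. Also $J_{\rm fix}\ge J_{\rm known}\ge\Phi_b/3$. Together, these give $4J_{\rm fix}\ge\Phi_b+\mu\Gamma_{2b}(R)$. ∎

### E Proof of Theorem 4 and Examples 2–3

**The seminorms.** On $B_R$ we have $\|p_j-p_i+z\|\ge D_{ij}/2$. For both sensor types, it follows that $\|\nabla h_{ij}\|\le2$ and that $\nabla h_{ij}$ is Lipschitz with constant $C_0/D$, where $C_0\ge1$ is absolute. We claim that
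$$
\max\Big\{\|\nabla h_{ij}(0)\eta\|,\ \frac{r\|\eta\|}{8KD}\Big\}\le|\eta|_{ij,r}\le\|\nabla h_{ij}(0)\eta\|+\frac{C_0r}{D}\|\eta\|. \tag{18}
$$
Only the second term on the left needs proof.

Write $\eta=\eta_1g+\eta_2g'$, where $g=(p_j-p_i)/D_{ij}$ and $g'$ is a unit vector orthogonal to $g$. At $z=rg'$, the edge has turned through an angle $\phi$ with $\sin\phi\ge r/(2KD)$ and $\cos\phi\ge1/2$. The values of $\|\nabla h_{ij}(z)\eta\|$ at $z=0$ and at $z=rg'$ are:

- $|\eta_1|$ and $|\eta_1\cos\phi+\eta_2\sin\phi|$ for a range sensor;
- $|\eta_2|$ and $\cos\phi\,|\eta_1\sin\phi-\eta_2\cos\phi|$ for a bearing sensor.

In both cases $(|\eta_1|+|\eta_2|)\sin\phi\le4|\eta|_{ij,r}$, which proves (18). The Lipschitz bound and (18) give (5) with $\kappa=8KC_0$.

If $N\le2b$, a common translation of all vehicles shows that $\Gamma_{2b}(r)=\infty$ for all $r$, and Theorem 3 applies. From now on, let $N\ge2b+1$.

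**Graph radii.** For $1\le k<N$, let $\varrho_k$ be the least integer such that every ball of $\varrho_k$ hops contains more than $k$ vehicles. Connectivity gives $1\le\varrho_k\le k$.

Among $k$-sparse $\psi$ with $\|\psi_j-\psi_i\|\le1$ on all edges, the largest value of $\|\psi\|_\infty$ is $\varrho_k$. Indeed, every vehicle is within $\varrho_k$ hops of a zero of $\psi$. Conversely, some ball of $\varrho_k-1$ hops, centered at $i$ say, has at most $k$ vehicles. The choice $\psi_j=\max\{0,\varrho_k-\operatorname{dist}(i,j)\}\,g$, with a fixed unit vector $g$, attains the value. With (18) and $\Lambda=2$, we obtain
$$
\varrho_k/2\le\Gamma_k(r)\le8KD\varrho_k/r. \tag{19}
$$

Next, we show that
$$
\varrho_{2b}\le3\varrho_b+1\le4\varrho_b. \tag{20}
$$
Suppose that the ball of $3\varrho_b+1$ hops about some $i$ has at most $2b$ vehicles. It is not the whole graph, so some $j$ is at distance $2\varrho_b+1$ from $i$. The balls of $\varrho_b$ hops about $i$ and $j$ are disjoint and lie in the first ball. Each has more than $b$ vehicles, a contradiction.

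**Proof of i).** By (19) and (20),
$$
\mu\Gamma_{2b}(R)\le64K\mu\varrho_b\le128K\Phi_b .
$$
Taking $r=\sqrt{bD\mu}$ in (8) and using (19) gives $\Phi_b\le\Phi_{2b}\lesssim\sqrt{bD\mu}$. For small $c$, Corollary 1 therefore applies in all four rows and proves i).

**Proof of ii).** Let $k\in\{b,2b\}$. If the formation is $k$-rigid, the map $\psi\mapsto(\nabla h_{ij}(0)(\psi_j-\psi_i))_{(i,j)\in\mathcal E}$ is injective on each of the finitely many supports of size $k$. Hence $\Gamma_k(0)<\infty$, and $\mu/2\le\Phi_k\le\mu\Gamma_k(0)$.

Otherwise, a $k$-sparse null vector and (18) give $\Gamma_k(r)\ge D/(2C_0r)$, so $\Phi_k\gtrsim\sqrt{D\mu}$. The matching upper bound is in i).

**Example 2.** Label the vehicles along the path and let $k\in\{b,2b\}$. For $j\le k$, choose a unit vector $g_j$ in the kernel of $\nabla h_{j,j+1}(0)$. In some coordinate, the absolute values of these vectors sum to at least $k/m$. Choose their signs so that this coordinate is nonnegative.

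The collection $\psi_i=\sum_{j=i}^kg_j$ is $k$-sparse and has $\|\psi_1\|\ge k/m$. By (18) and (19), $\Gamma_k(r)\asymp kD/r$. Hence $\Phi_k\asymp\sqrt{kD\mu}$.

**Example 3.** We show that $\Gamma_b(r)\asymp\min\{b,\sqrt{bD/r}\}$ for $b<Q$.

Let $\psi$ be feasible in (7) with $k=b$. By (18), its horizontal component changes by at most $1$ along a horizontal edge and by at most $8D/r$ along a vertical edge. Suppose that this component has modulus $X>0$ at some vehicle. That vehicle's row contains a zero within $b$ hops, so $X\le b$. The component is also nonzero at all vehicles within $X/3$ columns and $Xr/(24D)$ rows. There are at least $X^2r/(72D)$ such vehicles, so $X\lesssim\sqrt{bD/r}$. The vertical component is treated in the same way.

For the converse, let $X=\frac14\min\{b,\sqrt{bD/r}\}$. Number the columns $j_1$ and rows $j_2$ from zero, and take a horizontal $\psi$ of size $\max\{0,X-j_1-Dj_2/r\}$. Its support has at most $\lceil X\rceil\lceil Xr/D\rceil\le b$ vehicles, and its edge seminorms are $\lesssim1$ by (18).

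Minimizing (8) now gives $\Phi_b\asymp\min\{b\mu,(bD\mu^2)^{1/3}\}$. If $2b\ge Q$, sliding one row horizontally is a $2b$-sparse null vector. As in the proof of ii), $\Phi_{2b}\gtrsim\sqrt{D\mu}$. ∎

**Remark 3.** For the linear sensors $h_{ij}(z)=z$ on a connected graph with $N\ge2b+1$, we have $\Gamma_k(r)=\varrho_k$ for every $r$ and $k\le2b$. Under the conditions of Corollary 1, (20) shows that all four costs have the same order. Measuring relative velocities as well, as in [1], does not change this, because the two continuations in Appendix D have equal velocities.

### F Proof of Proposition 2

Put
$$
\beta'=\sqrt m\,(\mu+32Kb\nu),\qquad \rho=3\beta'+\delta,\qquad \sigma=2\rho+\mu .
$$
Since $\tau=1$, we have $\nu\le\sigma\lesssim b\mu$.

Replace Algorithm 2 by the following rule. Vehicle $i$ keeps one set $\hat S_i$, initially empty. In each epoch, it runs Algorithm 1 on the routine window with $S=\hat S_i$ and tolerance $\sigma$. If (13) is feasible, it returns the output.

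Otherwise it raises an alarm and asks all vehicles within $4b$ hops to probe in both verification windows. For each window and each $j\in\mathcal N_i$, it takes $2b+1$ vehicles $j'$ within $2b$ hops of $j$. To each $\hat y_{j'}$, it adds the signed reconstructed edge measurements along a shortest path to $j$. It then takes the coordinatewise median of the results. Backward extrapolation of the two medians, as in Algorithm 2, gives $\tilde\xi_j$.

Finally, it adds to $\hat S_i$ every $j\in\mathcal N_i$ whose routine reading satisfies $\|\hat y_j-\tilde\xi_j\|>\rho+\mu$, and returns $\tilde\xi_i$.

Consider regular epochs. By Lemma 1 and (18), each edge measurement in a verification window has Euclidean error at most $16K\nu$. At least $b+1$ of the $2b+1$ path sums therefore have error at most $\mu+32Kb\nu$, and their median has error at most $\beta'$. Hence $\|\tilde\xi_j-\xi_j(t_\ell)\|\le\rho$.

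An attack-free sensor is thus never added, so $\hat S_i\subseteq\mathcal S^a$. If (13) is infeasible, Proposition 1 i) gives some $j\in\mathcal N_i\setminus\hat S_i$ with $\|\hat y_j-\xi_j(t_\ell)\|>\sigma$. This sensor is added, since $\sigma-\rho=\rho+\mu$. There are therefore at most $b$ alarms.

By Proposition 1 ii) with $k=b$, and because $\rho\le\sigma$, the output error is always at most $E=4\Lambda\sigma\Gamma_b(r_*)\lesssim b\mu\Gamma_b(r_*)$. Steps 2–4 of Appendix C now apply with $k=b$ and $W=b\Phi_b$. ∎

### G Proof of Remark 1

Constants in this proof depend on the sensor $h$ and on $R$. The functions $F(z)=\nabla h(z)\eta$ on $B_R$ form a finite-dimensional space. By analyticity, each nonzero element has a nonzero Taylor series at the origin. For some $k$, the map from $F$ to its Taylor polynomial $F_k$ of degree $k$ is therefore injective.

Let $r\le\min\{1,R\}$ and $X=\max_{B_r}\|F_k\|$. By scaling and equivalence of norms, the coefficients of $F_k$ are at most $Cr^{-k}X$. By injectivity, the derivatives of $F$ of order $k+1$ on $B_R$ obey a bound of the same form. Taylor's theorem and scaling then give, on $B_r$,
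$$
\|F-F_k\|+r\|\nabla(F-F_k)\|\le CrX,\qquad r\|\nabla F_k\|\le CX .
$$
Hence $r\max_{B_r}\|\nabla F\|\le C\max_{B_r}\|F\|$ for all $r$ up to some $\bar r>0$. The same inequality holds for $\bar r\le r\le R$, because $\max_{B_{\bar r}}\|F\|$ is a norm on the space. Integrating along the segment from $z$ to $z'$ gives (5). The bound $\Lambda$ exists by compactness. ∎
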